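\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Rg}{\mathcal{R}_g}
\newcommand{\wm}{\bm{w}}
\newcommand{\xm}{\bm{x}}
\newcommand{\ym}{\bm{y}}
\newcommand{\zm}{\bm{z}}
\newcommand{\Jn}{\hat{J}_n}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{\textbf{A Limit Law for the Landscape of Deep Learning Algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper describes the large-sample behavior of the whole empirical risk landscape of a deep network, degenerate stationary points included. We consider losses that are analytic in the weights, with a square-integrable envelope, on a bounded weight set. For \emph{every} data distribution meeting this condition, we prove that the topological type of the empirical risk converges in total variation as the sample size grows. The type records all sublevel sets, the full stationary set and all Hessian signatures. The limit law depends only on the population risk and the covariance of the loss. In addition, every property of the landscape that can be written in first-order logic has a limiting probability. No non-degeneracy, genericity, identifiability or realizability is assumed.

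The results cover deep linear networks with four moments and deep sigmoid networks with bounded inputs. For sigmoid networks they are sharp in two respects. At every depth the limit can be random with infinite support, and with Gaussian inputs a limit need not exist. The main tool is a quantifier elimination theorem for analytic functions that depend on an infinite-dimensional parameter.
\end{abstract}

\section{Introduction}
A deep network is fitted to a finite sample but judged on the distribution behind it. A basic question is therefore what the training objective looks like when the sample is large. Formally, let the weights $\wm$ range over a compact set $\Omega\subset\R^d$, let $f(\wm,\zm)$ be the loss at a data point $\zm\sim\D$, and let $\zm_1,\zm_2,\dots$ be independent draws. The \emph{population risk} and the \emph{empirical risk} are
\[
J(\wm)=\EE f(\wm,\zm),\qquad \Jn(\wm)=\frac1n\sum_{i=1}^n f(\wm,\zm_i).
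\]
Zhou and Feng~\cite{ZF} showed, for deep linear and sigmoid networks, that each non-degenerate stationary point of $J$ has a nearby partner in $\Jn$ with the same index. They left the correspondence of degenerate stationary points open, since these need not be isolated. Such points are common: rescaling produces them in linear networks, and duplicated or unused neurons produce them in sigmoid networks~\cite{FA}.

At degenerate points the correspondence can fail for all sample sizes. Take the loss $\frac12(w_2w_1x-y)^2$ with independent standard Gaussians $x,y$. The stationary set of $J$ is the union of the two axes. That of $\Jn$ consists of an isolated saddle and two arcs of minima. So the empirical landscape need not approach the population landscape, and one has to ask whether it approaches anything.

We prove that it always converges in law. The topological type of $\Jn$ has a limit distribution, namely that of $J+tG$ for small $t>0$, where $G$ is the Gaussian process with the covariance of the loss (Theorem~\ref{thm:type}). Thus the number of components of the stationary set, the number of isolated local minima and the pattern in which basins merge all have limit laws, with no normalization. This follows from the same principle as a convergence law for all first-order statements about $J$, $\Jn$ and $n$ (Theorem~\ref{thm:logic}). We then show that neither the randomness of the limit nor the boundedness of the inputs can be removed for sigmoid networks (Theorems~\ref{thm:infinite} and~\ref{thm:gauss}). We know of no earlier limit theorem for the complete landscape that allows arbitrary degeneracy.

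\section{Related Work}
Earlier work on empirical landscapes falls into three groups. The first transfers stationary points from $J$ to $\Jn$ through uniform convergence of derivatives. Mei \textit{et al.}~\cite{MBM} did this for strongly Morse risks, and Zhou and Feng~\cite{ZF} for the non-degenerate points of deep networks. Li \textit{et al.}~\cite{LTW} allowed zero eigenvalues, but required the smallest Hessian eigenvalue to stay away from zero wherever the gradient is small. Wang \textit{et al.}~\cite{WDJ} showed that transfer can fail for nonsmooth losses.

The second group counts stationary points with the Kac--Rice formula~\cite{MBB,AMS,MS}. These works obtain or bound exponential growth rates of expected counts, for index models with Gaussian features and dimension proportional to $n$. We keep the architecture fixed, and obtain the law of the entire landscape for general models and distributions.

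The third group studies singular statistical models. Limit laws are known for likelihood ratios~\cite{Drton} and, through resolution of singularities, for the free energy and generalization errors of analytic models~\cite{Watanabe}. Fukumizu~\cite{Fuk03} analyzed likelihood ratios of networks with redundant units. The idea that a Gaussian process over the unidentifiable directions governs the limit comes from this literature. Its results concern scalar quantities determined near the optimal parameters.

None of these results gives the limiting topology of the stationary set or of the sublevel sets under arbitrary degeneracy. For this we use real analytic geometry. Our elimination procedure follows Denef and van den Dries~\cite{DvdD}, and our use of triangulations follows Coste's proof that a definable family of functions has finitely many topological types~\cite{Coste}. Both arguments need a finite-dimensional parameter, whereas the sampling noise of a sigmoid network is in general infinite-dimensional. Tameness can fail in infinite dimension even for polynomial maps~\cite{LRT}. The step that overcomes this is Lemma~\ref{lem:finite}. Related results are the topological finite determinacy theorems for germs in~\cite{Bob} and the o-minimality of generic smooth functions~\cite{LeGal}. The form of Theorem~\ref{thm:logic} is borrowed from the limit laws of finite model theory~\cite{Fagin}.

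\section{Preliminaries}
A network has $l$ layers of widths $d_0,\dots,d_l$. On input $\bm v^{(0)}=\xm$ it computes $\bm u^{(j)}=\bm W^{(j)}\bm v^{(j-1)}$ for $j=1,\dots,l$.

\textbf{Deep linear neural networks} take $\bm v^{(j)}=\bm u^{(j)}$.

\textbf{Deep nonlinear neural networks} take $\bm v^{(j)}=\sigma(\bm u^{(j)})$, with $\sigma(u)=1/(1+e^{-u})$ applied to each entry.

In both models $\zm=(\xm,\ym)$, the loss is $\frac12\|\bm v^{(l)}-\ym\|^2$, and $\Omega=\{\wm:\|\bm W^{(j)}\|_F\le r\text{ for all }j\}$. In Sec.~\ref{sec:general}, $\Omega$ may be any compact semialgebraic set, that is, any compact set described by finitely many polynomial inequalities. A \emph{stationary point} is a point of $\Omega$ where the gradient vanishes. Its \emph{signature} is the pair of numbers of positive and negative Hessian eigenvalues.

\section{Results for General Analytic Losses}\label{sec:general}
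We first give the convergence law for properties of the landscape. We then treat its topological type and its metric features. The following is our only hypothesis.

\begin{assum}\label{assum}
There is an open set $U\subset\C^d$ containing $\Omega$ on which $f(\cdot,\zm)$ is holomorphic for almost every $\zm$. The function $f$ is jointly measurable, is real for real $\wm$, and satisfies $\EE\sup_{\wm\in U}|f(\wm,\zm)|^2<\infty$.
\end{assum}

By compactness, this holds whenever $f$ is real analytic in $(\wm,\zm)$ and the data are bounded. It thus allows biases, skip connections, convolutions, softmax attention, the tanh, softplus and GELU activations, and the cross-entropy loss. We write $G$ for the centered Gaussian process with covariance $\mathrm{Cov}(f(\wm,\zm),f(\wm',\zm))$. Its sample paths are analytic near $\Omega$.

\subsection{Convergence of Landscape Properties}
\begin{defn}{\textbf{(Landscape property)}}
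A landscape property is a first-order sentence built from real constants, the number $n$, the symbols $+,\times,<$, the functions $J$ and $\Jn$, logical connectives, and quantifiers over real numbers. The two functions are restricted to a fixed small compact neighborhood $\Omega'$ of $\Omega$ and are set to zero elsewhere.
\end{defn}

Derivatives can be defined by such sentences, so each of the following is a landscape property:
\begin{itemize}
\item every local minimum of $\Jn$ is global;
\item every saddle of $\Jn$ has a negative Hessian eigenvalue;
\item among the local minima of $\Jn$, one with smallest Hessian trace has the smallest population risk;
\item some weight decay of strength at most $1/n$ removes all non-global local minima.
\end{itemize}

\begin{thm}\label{thm:logic}
Suppose Assumption~\ref{assum} holds. For every landscape property $\varphi$,
\[
\lim_{n\to\infty}\Pro\big(\Jn\text{ satisfies }\varphi\big)
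=\Pro\big(J+n^{-1/2}G\text{ satisfies }\varphi\text{ for all large }n\big).
\]
\end{thm}

The central limit theorem alone does not give this. It provides only weak convergence of $\sqrt n(\Jn-J)$ to $G$. The truth value of $\varphi$ is a discontinuous function of this noise, and that function changes with $n$.

\subsection{Convergence of Stationary Points and Sublevel Sets}
\begin{defn}{\textbf{(Topological type)}}
Two functions $F,F'$ that are analytic near $\Omega$ have the same type if there are a homeomorphism $H$ of $\Omega$ and an increasing homeomorphism $\kappa$ of $\R$ such that $F'\circ H=\kappa\circ F$, and $H$ maps the stationary points of $F$ onto those of $F'$, preserving signatures.
\end{defn}

The map $H$ is a one-to-one correspondence between all stationary points, isolated or not. It also matches local minima, global minima and all sublevel sets. There are countably many types (Lemma~\ref{lem:cert}).

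\begin{thm}\label{thm:type}
Suppose Assumption~\ref{assum} holds. Almost surely, $J+tG$ has the same type $\Theta(G)$ for all sufficiently small $t>0$. If $\mu$ denotes the law of $\Theta(G)$, then
\[
\sum_{T}\big|\Pro(\type(\Jn)=T)-\mu(T)\big|\longrightarrow0 .
\]
\end{thm}

Since the convergence is in total variation, all invariants of the type converge jointly in law. In particular, the number of stationary values and the Betti numbers of the stationary set and of the sublevel sets stay bounded in probability, however singular $J$ is. The limit is also universal: two distributions with the same population risk and the same loss covariance have the same $\mu$.

The law $\mu$ can be observed along a single stream of data.

\begin{cor}\label{cor:stream}
Suppose Assumption~\ref{assum} holds. Almost surely, for every type $T$,
\[
\frac1{\log N}\sum_{n=1}^N\frac1n\,\mathbf 1\{\type(\Jn)=T\}\longrightarrow\mu(T).
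\]
\end{cor}

Hence every type of positive mass recurs infinitely often. Unless $\mu$ is a point mass, the landscape keeps changing its topology forever as data are added.

\subsection{Scaling of Geometric Quantities}
A \emph{landscape statistic} $S_n$ is a real number specified by a formula of the above kind with one free variable. We put $S_n=0$ if the formula does not single out one number. Examples are the smallest gap between stationary values of $\Jn$, and the largest distance from a stationary point of $\Jn$ to the stationary set of $J$.

\begin{cor}\label{cor:scale}
Suppose Assumption~\ref{assum} holds. Copies of $G$ and of the individual risks $\Jn$ can be defined on one probability space with the following properties. Almost surely $\type(\Jn)=\Theta(G)$ for all large $n$. For each landscape statistic there are $A(G)\in\R$ and $\alpha(G)\in\mathbb Q$ such that, almost surely, either $S_n=0$ for all large $n$ or $n^{\alpha(G)}S_n\to A(G)\ne0$.
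\end{cor}

This takes the place of the $\tilde O(n^{-1/2})$ displacement bound that holds at non-degenerate points~\cite{MBM,ZF}.

\section{Results for Deep Linear Neural Networks}
For linear networks the noise is finite-dimensional, and this limits the number of types.

\begin{cor}\label{cor:linear}
For a deep linear network with $\EE\|\xm\|^4+\EE\|\ym\|^4<\infty$, all results of Sec.~\ref{sec:general} hold, and $\mu$ has finite support.
\end{cor}

\textbf{Remark 1 } Limiting probabilities need not be $0$ or $1$, even here. Let all widths be $3$, and let $\xm,\ym$ be independent standard Gaussian vectors. Let $\lambda_1>\lambda_2>\lambda_3$ be the eigenvalues of $\hat\Sigma_{yx}\hat\Sigma_{xx}^{-1}\hat\Sigma_{xy}$, formed from the sample second moments. By~\cite{BH,AMG}, the stationary values are $\Jn(\bm 0)-\frac12\sum_{i\in I}\lambda_i$ for $I\subset\{1,2,3\}$, and are attained by networks of rank $|I|$. With probability tending to one, all are attained in $\Omega$. The fourth smallest has rank one exactly when $\lambda_1>\lambda_2+\lambda_3$. The $n\lambda_i$ are Wishart eigenvalues, so this property has a limiting probability strictly between $0$ and $1$.

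\section{Results for Deep Nonlinear Neural Networks}
We now turn to sigmoid networks, where the answer depends on the tails of the input.

\subsection{Bounded Inputs}
\begin{cor}\label{cor:sigmoid}
For a sigmoid network of any depth and widths, all results of Sec.~\ref{sec:general} hold for every distribution with bounded $\xm$ and $\EE\|\ym\|^4<\infty$.
\end{cor}

In contrast to the linear case, infinitely many types can have positive mass. This happens in the most familiar singular problem, where the trained network is slightly wider than the teacher.

\begin{thm}\label{thm:infinite}
Let $\xm$ have bounded support with non-empty interior. Let $\ym$ be the output of a sigmoid teacher with $l\ge2$ layers and $\|\bm W^{(j)}\|_F<r$, plus independent centered noise with finite fourth moment and covariance $\varsigma^2\bm I$, $\varsigma>0$. Assume that the teacher is a non-degenerate stationary point of the population risk of its own architecture; this holds for almost all teacher weights. Consider the network with one more neuron in the first layer. For every $K$, its limit law $\mu$ gives positive mass to types with at least $K$ non-degenerate local minima of distinct values. In particular, $\mu$ has infinite support.
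\end{thm}

So no deterministic landscape describes this problem. By Corollary~\ref{cor:stream}, the number of non-degenerate local minima is almost surely unbounded along the data stream, although it converges in law.

\subsection{Gaussian Inputs}
The analysis of sigmoid networks in~\cite{ZF} uses Gaussian inputs. Every empirical risk is then still analytic, and $J$ is smooth. Nevertheless Theorem~\ref{thm:type} can fail, already for a single neuron.

\begin{thm}\label{thm:gauss}
Let $\xm\sim\mathcal N(\bm 0,\bm I_2)$, $f=\frac12(\sigma(\wm\cdot\xm)-y)^2$ and $\Omega=\{\|\wm\|\le2\}$. There is a bounded label function $y=y(\xm)$ for which the number of connected components of the stationary set of $\Jn$ tends to infinity almost surely. Consequently $\Pro(\type(\Jn)=T)\to0$ for every type $T$.
\end{thm}

Thus bounded inputs cannot be replaced by sub-Gaussian ones in Corollary~\ref{cor:sigmoid}. Likewise, the common complex neighborhood in Assumption~\ref{assum} cannot be replaced by moment bounds on all derivatives.

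\section{Proof Roadmap}
We write $\Jn=J+tg$ with $t=n^{-1/2}$ and $g=\sqrt n(\Jn-J)$, and regard $g$ as a point of a Hilbert space. The central claim is that the truth value of any sentence about $J$ and $g$ is locally constant in $g$, outside countably many analytic hypersurfaces (Lemma~\ref{lem:generic}). Such hypersurfaces have Gaussian measure zero. We apply the claim to sentences of the form ``for all $t\in(0,1/m)$, the function $J+tg$ satisfies $\varphi$''. This yields stability in $g$ that is uniform as $t\to0$, and weak convergence then gives Theorem~\ref{thm:logic}. Theorem~\ref{thm:type} follows in the same way, because each type is certified by a sentence describing a triangulation.

To prove the claim we eliminate quantifiers. The classical procedure uses the fact that rings of analytic germs are Noetherian, which is false in infinitely many variables. Lemma~\ref{lem:finite} shows that the finiteness actually needed survives for almost every $g$, simultaneously at all values of the finite-dimensional variables.

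For Theorem~\ref{thm:infinite}, we rescale the risk near the teacher and construct a noise direction that creates $K$ minima. For Theorem~\ref{thm:gauss}, we show that Gaussian tails are heavy enough for bounded labels to imprint bump functions on $J$.

\section{Conclusion}
We have shown that the empirical landscape of an analytic model has a limit law, with no condition on its stationary points. The limit is the landscape of an infinitesimal Gaussian perturbation of the population risk, and it can be random with infinite support. The results are asymptotic for a fixed architecture and a bounded weight set. They give no rate of convergence and do not cover ReLU activations. It also remains open whether the limit exists for Gaussian inputs when the labels come from a sigmoid teacher.

\newpage
\appendix
\section{Structure of This Document}
Sec.~\ref{app:tools} fixes notation and states the known results that we use. Sec.~\ref{app:general} states and proves the technical lemmas, and deduces the results of Sec.~\ref{sec:general}. Sec.~\ref{app:nets} contains the proofs for linear and sigmoid networks.

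\section{Notations and Preliminary Tools}\label{app:tools}
\subsection{Notations}
Shrink $U$ to the open $\rho_0$-neighborhood of $\Omega$ in $\C^d$, and let $\Omega'$ be the closed $\rho_0/2$-neighborhood of $\Omega$ in $\R^d$. The square-integrable holomorphic functions on $U$ that are real at real points form a separable real Hilbert space. By Assumption~\ref{assum}, $\xi=f(\cdot,\zm)-J$ is a centered element of this space with finite second moment. Let $\B$ be the closure of the range of its covariance operator. Then $\xi\in\B$ almost surely, and the Hilbert space central limit theorem gives
\[
G_n:=\sqrt n(\Jn-J)\ \Rightarrow\ G\quad\text{in }\B .
\]
Let $\gamma$ be the law of $G$. In an eigenbasis $(e_k)$ of the covariance, the coordinates of $G$ are independent Gaussians with positive variances. Every non-empty open subset of $\B$ has positive $\gamma$-measure.

A map between open subsets of real Banach spaces is \emph{analytic} if it is locally the restriction of a holomorphic map between the complexifications. The evaluation $(\wm,g)\mapsto g(\wm)$ is analytic. A subset of $\B$ is \emph{thin} if it is covered by countably many sets $\{g\in V:a(g)=0\}$, with $V$ an open ball and $a\not\equiv0$ analytic on $V$. Every family of open sets in $\R^m\times\B$ has a countable subfamily with the same union. We use this repeatedly to combine local thin sets into a single thin set.

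For $g\in\B$, let $\Rg$ be the ordered field of reals with two extra functions, $J$ and $g$, both restricted to $\Omega'$ and zero elsewhere. A set is \emph{definable} if a first-order formula with parameters describes it. A structure is \emph{o-minimal} if its definable subsets of the line are finite unions of points and intervals.

\subsection{Technical Lemmas}
\begin{lem}\cite{vdD,DvdD,KPS}\label{lem:omin}
The real field expanded by all restrictions of analytic functions to compact boxes is o-minimal. A function on $(0,1)$ that is definable in it either vanishes near $0$ or is asymptotic to $At^q$ as $t\downarrow0$, with $A\neq0$ and $q\in\mathbb Q$. The same therefore holds for each $\Rg$. Elementary extensions of o-minimal structures are o-minimal.
\end{lem}

\begin{lem}\cite[Theorem 4.5]{Coste}\label{lem:triang}
In an o-minimal expansion of a real closed field, let $X$ be closed, bounded and definable, let $F$ be a continuous definable function on $X$, and let $X_1,\dots,X_k\subset X$ be definable. There is a definable homeomorphism from a finite simplicial complex onto $X$ under which $F$ is affine on each simplex and each $X_i$ is a union of open simplices.
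\end{lem}

\begin{lem}[Weierstrass preparation and division, see~\cite{Ramis}]\label{lem:weier}
Let $a(s,p)$ be a scalar analytic function near $(0,p_0)$, where $s\in\R$ and $p$ lies in a Banach space. Suppose that $a(\cdot,p_0)$ has finite order $k\ge0$ at $0$. Near $(0,p_0)$, the function $a$ is a nowhere zero analytic function times a monic polynomial of degree $k$ in $s$. Every Banach-valued analytic $F$ can be written near $(0,p_0)$ as $aQ+R$, with $Q$ analytic and $R$ a polynomial in $s$ of degree less than $k$. The coefficients of both polynomials are analytic in $p$.
\end{lem}
The usual Cauchy integral formulas in $s$ prove this lemma for any parameter space and any target space.

\begin{lem}[Arsenin--Kunugui {\cite[Theorem 18.18]{Kechris}}]\label{lem:borel}
Let $X,Y$ be Polish spaces. If a Borel subset of $X\times Y$ has $\sigma$-compact sections in $Y$, then its projection to $X$ is Borel.
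\end{lem}
By Lemmas~\ref{lem:omin} and~\ref{lem:borel} and induction on formulas, the set of pairs $(g,x)$ such that a formula $\psi(x)$ holds in $\Rg$ is Borel. This ensures that all events below are measurable.

\section{Proofs for General Analytic Losses}\label{app:general}
In this section $x,y$ denote tuples of real variables, unrelated to the data.

\subsection{Technical Lemmas}
\begin{lem}\label{lem:null}
Thin sets are $\gamma$-null.
\end{lem}

\begin{lem}\label{lem:finite}
Let $E$ be a Banach space, $O\subset\R^m\times\B$ open, and $F:O\to E$ analytic. There is a thin set $Z$ such that, near every $(x_0,g_0)\in O$ with $g_0\notin Z$,
\[
F(x,g)=\sum_{i=1}^K a_i(x,g)F_i(x,g)
\]
for some finite $K\ge0$. Here the $a_i$ are scalar analytic functions, the $F_i$ are analytic with values in $E$, and the vectors $F_i(x_0,g_0)$ are linearly independent.
\end{lem}

\begin{lem}\label{lem:generic}
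For every sentence $\psi$ there is a thin set $Z$ such that the truth value of $\psi$ in $\Rg$ is constant for $g$ in a neighborhood of each $g_0\notin Z$.
\end{lem}

For the last lemma, a \emph{diagram} is a finite abstract simplicial complex with a weak ordering of its vertices and a label on each simplex. A label is either ``non-stationary'' or a signature. Given a diagram and a formula $\chi(x,\wm,a)$ without real constants, the associated \emph{certificate} is the following first-order statement about a function $F$:
\begin{quote}
For some $a$, the formula $\chi(\cdot,\cdot,a)$ defines a homeomorphism from the standard realization of the complex onto $\Omega$. Under it, $F$ is affine on each simplex, the vertex values are in the given order, and all points of each open simplex have the given label.
\end{quote}
There are countably many certificates.

\begin{lem}\label{lem:cert}
Functions that satisfy certificates with the same diagram have the same type. For every family of analytic functions on $\Omega'$ that is definable in $\Rg$, there are finitely many certificates such that each member satisfies one of them.
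\end{lem}

\subsection{Proofs of Technical Lemmas}
\subsubsection{Proof of Lemma~\ref{lem:null}}
\begin{proof}
This is known (see~\cite{BHOT} and its references), and the proof is short. Let $a\not\equiv0$ be analytic on a ball. At each point some derivative of $a$ is nonzero. Since the $e_k$ span a dense subspace, some iterated partial derivative along them is nonzero. Hence each zero of $a$ lies in one of the countably many sets $\{b=0,\ \partial_{e_k}b\ne0\}$, where $b$ is $a$ or an iterated partial derivative of $a$. Such a set meets every line parallel to $e_k$ in a countable set. It is null by Fubini's theorem.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:finite}}
\begin{proof}
\textbf{Step 1. Finite generation.} For an analytic map $F=(F^1,\dots,F^q):O\to E^q$ and $\ell\in E^*$, write $\ell(F)=(\ell F^1,\dots,\ell F^q)$. We claim that near every $(x_0,g_0)\in O$ with $g_0$ outside a thin set,
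\begin{equation}\label{eq:gen}
F=\sum_{i=1}^K\ell_i(F)\,F_i
\end{equation}
with $\ell_i\in E^*$ and analytic $E$-valued $F_i$. We induct on $(m,q)$ in lexicographic order. The case $q=0$ is trivial. By a countable covering we may assume that $O=X\times V$ is a product of open balls. If $F^q\equiv0$, we drop this component.

Otherwise choose $\ell\in E^*$ and $x_1\in X$ such that $a=\ell F^q$ satisfies $a(x_1,\cdot)\not\equiv0$. Let $Z_0$ be the thin zero set of $a(x_1,\cdot)$. For $g_0\notin Z_0$, the function $a(\cdot,g_0)$ is not identically zero on $X$. It therefore has finite order at \emph{every} $x_0\in X$. After an affine change of $x$, we have $x_0=0$ and finite order $k$ along the last axis. Write $x=(x',s)$. On a neighborhood $O'$ of $(x_0,g_0)$, Lemma~\ref{lem:weier} gives
\[
F^q=aQ+R,\qquad R=\sum_{j<k}R_j(x',g)s^j .
\]
If $m=0$, we simply take $Q=F^q/a$ and $R=0$. Countably many such $O'$ cover $X\times(V\setminus Z_0)$, so it suffices to prove the claim on one of them.

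If $R\not\equiv0$, apply the case $(m-1,k)$ to $(R_0,\dots,R_{k-1})$. After discarding another thin set and passing to one of countably many smaller open sets, we get $R=\sum_i\ell_i(R)Q_i$ with analytic $Q_i$. If $R\equiv0$, take the empty sum. Define
\[
F'=F-\ell(F)Q,\qquad F''=F'-\sum_i\ell_i(F')Q_i .
\]
The last components of $F'$ and $F''$ are $R$ and $0$. By the case $(m,q-1)$, locally and outside a further thin set, $F''=\sum_j\ell'_j(F'')Q'_j$. Thus
\[
F=\ell(F)Q+\sum_i\ell_i(F')Q_i+\sum_j\ell'_j(F'')Q'_j .
\]
For any $\ell'\in E^*$ we have $\ell'(F')=\ell'(F)-\ell(F)\ell'(Q)$ and $\ell'(F'')=\ell'(F')-\sum_i\ell_i(F')\ell'(Q_i)$. Substituting these identities gives~\eqref{eq:gen}.

\textbf{Step 2. Independence.} Let $q=1$, and choose~\eqref{eq:gen} near $(x_0,g_0)$ with $K$ minimal. Suppose that the $F_i(x_0,g_0)$ are dependent. After a constant invertible change of the $F_i$ and the dual change of the $\ell_i$, we have $F_K(x_0,g_0)=0$. Put $a_i=\ell_i(F)$. Applying $\ell_K$ to~\eqref{eq:gen} gives
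\[
a_K\big(1-\ell_K(F_K)\big)=\sum_{i<K}a_i\,\ell_K(F_i).
\]
The bracket is nonzero near $(x_0,g_0)$. So $a_K$ can be eliminated from~\eqref{eq:gen}, which contradicts minimality.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:generic}}
\begin{proof}
We follow the scheme of~\cite{DvdD}, with Lemma~\ref{lem:finite} in place of Noetherianity.

Let $V\subset\B$ be open. A \emph{primitive} over $V$ is a function $p(x,g)$ on $\R^m\times V$, $m\ge0$, with the following property. For some compact box $P$, it vanishes when $x\notin P$, and on $P\times V$ it agrees with a function analytic on a neighborhood of $P\times V$. \emph{Terms} are built from variables and constants by addition, multiplication, division (with $u/0=0$) and primitives. All primitives are evaluated at the same $g$, which is never quantified. Formulas are built from inequalities between terms. A formula is \emph{basic} if it is a Boolean combination of conditions $p>0$, each $p$ being a polynomial or a primitive evaluated directly at the variables.

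The semialgebraic set $\Omega'$ is covered by finitely many compact boxes inside $U$. Hence every sentence about $\Rg$ can be written with primitives over $\B$.

Call a formula \emph{reducible} if each $g_0\in V$ outside a thin set has a neighborhood $V'$ and a quantifier-free formula over $V'$ that is equivalent to it for all $g\in V'$ and all values of the free variables. By countable covering, it is enough that near each such $g_0$ the formula is equivalent to a reducible one. Reducibility is preserved by Boolean operations and by substituting terms for free variables.

\textbf{Step 1. Bounded existential formulas.} We show by induction on $N$ that
\begin{equation}\label{eq:ex}
x\in P\ \wedge\ \exists y\in P'\ \beta(x,y,g)
\end{equation}
is reducible when $\beta$ is basic and $P\subset\R^m$, $P'\subset\R^N$ are compact boxes. The case $N=0$ is trivial.

Let $p_1,\dots,p_L$ be the primitives in $\beta$, with boxes $P_k\times P_k'$. We may work near a given point of $V$. By compactness, the analytic function defining $p_k$ is then bounded and holomorphic on a product of convex complex neighborhoods of $P_k$, of $P_k'$ and of that point. By Cauchy's estimates, it is an analytic function of $(x,g)$ with values in the Banach space of bounded holomorphic functions of $y$ that are real at real points. Apply Lemma~\ref{lem:finite} to these $L$ maps, and fix $g_0$ outside the resulting thin sets.

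Fix $x_0\in P$. If $x_0\notin P_k$, then $p_k=0$ for $x$ near $x_0$. Otherwise, for $(x,g)$ near $(x_0,g_0)$, the condition $p_k>0$ reads
\[
x\in P_k\ \wedge\ y\in P_k'\ \wedge\ \sum_i a_{ki}(x,g)F_{ki}(x,y,g)>0,
\]
where the functions $F_{ki}(x_0,\cdot,g_0)$ are linearly independent.

Split into finitely many cases by quantifier-free conditions on $(x,g)$. For each $k$, either all $a_{ki}$ vanish, so that $p_k>0$ is false, or a specified $a_{kj}$ has the largest absolute value and a specified nonzero sign. In the second case, $v_{ki}=a_{ki}/|a_{kj}|$ is a term, and the above sum has the sign of
\[
\tilde p_k(x,v,y,g)=\sum_i v_{ki}F_{ki}(x,y,g).
\]
Now treat $v$ as a tuple of new variables, ranging over the compact set $S$ defined by $\max_i|v_{ki}|=1$ for each relevant $k$.

Take $(v_0,y_0)\in S\times P'$. If $y_0\notin P'_k$, then $p_k>0$ is false for $y$ near $y_0$. For every other $k$, linear independence shows that $\tilde p_k(x_0,v_0,\cdot,g_0)$ is not identically zero, so it has finite order at $y_0$. Choose affine coordinates $y=(y',s)$ centered at $y_0$ in which all these functions have finite order along the $s$-axis. By Lemma~\ref{lem:weier}, near $(x_0,v_0,y_0,g_0)$ each $\tilde p_k$ has the sign of a polynomial in $s$ whose coefficients are analytic in $(x,v,y',g)$. All remaining conditions, including membership in boxes, are polynomial.

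Restrict $(x,v,y',s)$ to a small box around this point, and $g$ to a small ball. The Tarski--Seidenberg theorem replaces the quantifier $\exists s$ by polynomial inequalities in the coefficients. The result is a basic formula in $(x,v,y')$. So the existence of a witness $y$ in this box is a formula of the form~\eqref{eq:ex}, with free variables $(x,v)$ and $N-1$ bound variables.

Finitely many of these neighborhoods cover $S\times P'$. Intersect the corresponding neighborhoods of $x_0$ and of $g_0$, over all cases. Then cover $P$ by finitely many of the resulting neighborhoods of points $x_0$. On one neighborhood of $g_0$, this writes~\eqref{eq:ex} as a Boolean combination of quantifier-free conditions and of formulas with $N-1$ bound variables, into which terms are substituted for $v$. These are reducible by induction.

\textbf{Step 2. All formulas.} By induction on formulas, it suffices to treat $\exists y\,\beta$ with $\beta$ quantifier-free. Introduce an existentially quantified variable for each occurrence of a subterm. Only semialgebraic conditions and relations $u_0=p(u_1,\dots,u_k,g)$ between variables remain.

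Choose $M>1$ such that the boxes of all these primitives have coordinates in $[-M,M]$. Split into cases according to which variables, free or bound, exceed $M$ in absolute value. Write each such variable as $1/u'$ with $0<|u'|<1/M$. A primitive with such an argument is zero, and a relation $1/u'=p$ becomes $u'p=1$. All variables are now bounded and all conditions are basic. Step 1 applies, and we substitute reciprocals back for the free variables. So every formula is reducible.

\textbf{Step 3. Sentences.} It remains to treat a quantifier-free formula with no variables other than $g$. On a ball, an analytic function either vanishes identically or has a thin zero set. In both cases its sign is locally constant outside a thin set. Apply this to denominators, and to the differences between the arguments of a primitive and the endpoints of its box. By induction on terms, every term is analytic near each point outside a thin set. Applying the same observation to the inequalities between terms completes the proof.
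\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:cert}}
\begin{proof}
Let $F,F'$ be affine on each simplex of one complex, with vertex values $c_p,c'_p$ in the same weak order. Choose a $C^1$ diffeomorphism $\kappa$ of $\R$ with $\kappa'>0$ and $\kappa(c_p)=c'_p$. The functions
\[
\omega_p(c)=\frac{c_p-c}{\kappa(c_p)-\kappa(c)},\qquad \omega_p(c_p)=\frac1{\kappa'(c_p)},
\]
are positive and continuous. Given a point $x$ with barycentric coordinates $x_p$ and value $c=F(x)$, let $H(x)$ have barycentric coordinates proportional to $x_p\omega_p(c)$. Since
\[
\sum_px_p\omega_p(c)\big(c'_p-\kappa(c)\big)=\sum_px_p(c_p-c)=0,
\]
we have $F'\circ H=\kappa\circ F$. The same construction with $\kappa^{-1}$ gives a continuous inverse. The map $H$ preserves each open simplex, and hence the labels. This proves the first claim.

Suppose that no finite set of certificates covers a definable family $(F_b)$. By the compactness theorem of first-order logic, some elementary extension of $\Rg$ contains a parameter $b$ for which $F_b$ satisfies no certificate. This extension is o-minimal. Apply Lemma~\ref{lem:triang} in it to $F_b$ on $\Omega$ and to the sets of stationary points of each signature. The resulting triangulation gives a certificate, a contradiction.
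\end{proof}

\subsection{Proofs of Main Theorems}
\subsubsection{Proofs of Theorems~\ref{thm:logic} and~\ref{thm:type}}
\begin{proof}
For Theorem~\ref{thm:logic}, let $L(t,g)$ be the truth value of $\varphi$ with $\Jn$ replaced by $J+tg$ and $n$ by $t^{-2}$. Let $\mathcal C$ consist of this formula in $t$ and its negation. For Theorem~\ref{thm:type}, let $L(t,g)=\type(J+tg)$, and let $\mathcal C$ consist of the formulas stating that $J+tg$ satisfies a given certificate.

In both cases $\mathcal C$ is countable, and each member of $\mathcal C$ determines the value of $L$ wherever it holds. For each $g$, finitely many members cover all $t>0$; for types this is Lemma~\ref{lem:cert}. By o-minimality, one of the countably many sentences
\begin{equation}\label{eq:sent}
\forall t\in(0,1/m)\ \ \chi(t),\qquad \chi\in\mathcal C,\ m\ge1,
\end{equation}
holds in $\Rg$. In particular, $L(t,g)$ has a constant value $L_0(g)$ for small $t$.

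For a value $T$ of $L$, define the open set
\[
O_{T,m}=\operatorname{int}\{g: L(t,g)=T\text{ for all }0<t<1/m\}.
\]
Apply Lemma~\ref{lem:generic} to all sentences~\eqref{eq:sent}. It shows that the sets $O_{T,m}$ cover $\B$ up to a thin set, which is null by Lemma~\ref{lem:null}. They increase with $m$ and lie in $\{L_0=T\}$. Hence $\gamma(O_{T,m})\uparrow\mu(T):=\gamma(L_0=T)$.

Let $\mu_n$ be the law of $L(n^{-1/2},G_n)$. Weak convergence gives, for each $m$,
\begin{equation}\label{eq:port}
\liminf_n\mu_n(T)\ \ge\ \liminf_n\Pro(G_n\in O_{T,m})\ \ge\ \gamma(O_{T,m}).
\end{equation}
Thus $\liminf_n\mu_n(T)\ge\mu(T)$ for all $T$. Both laws have total mass one, so dominated convergence yields
\[
\sum_T|\mu_n(T)-\mu(T)|=2\sum_T\big(\mu(T)-\mu_n(T)\big)_+\to0 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:stream}}
\begin{proof}
We use the almost sure central limit theorem, with the argument of~\cite{LP}. Let $\phi$ be bounded and Lipschitz on $\B$. For $k\le n$, the vector $G_n-\sqrt{k/n}\,G_k$ is independent of $G_k$. Therefore $|\mathrm{Cov}(\phi(G_k),\phi(G_n))|\le C\sqrt{k/n}$, and $(\log N)^{-1}\sum_{n\le N}\phi(G_n)/n$ has variance $O(1/\log N)$. By the Borel--Cantelli lemma it converges almost surely to $\EE\phi(G)$ along $N=\lfloor e^{i^2}\rfloor$. Boundedness of $\phi$ extends this to all $N$.

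A countable family of such $\phi$ determines weak convergence. So, almost surely, the logarithmic averages of the point masses at $G_n$ converge weakly to $\gamma$. Now repeat~\eqref{eq:port} and the step after it with these averages.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:scale}}
\begin{proof}
By Skorokhod's theorem, choose copies with $G_n\to G$ almost surely. Almost surely $G$ lies in an open set $O_{T,m}$, which gives the first claim.

Let $S(t,g)$ be the statistic evaluated at $J+tg$ and $n=t^{-2}$. Consider the sentences saying that $S=0$ on $(0,1/m)$, or that $at^q<S<bt^q$ on $(0,1/m)$, for $a,b,q\in\mathbb Q$ and $m\ge1$. By Lemmas~\ref{lem:null} and~\ref{lem:generic}, almost surely each one that holds for $G$ also holds for $G_n$ when $n$ is large. By Lemma~\ref{lem:omin}, $S(t,G)$ either vanishes for small $t$ or is asymptotic to $At^q$ with $A\ne0$. In the first case $S_n=0$ eventually. In the second, let $a\uparrow A$ and $b\downarrow A$ to get $n^{q/2}S_n\to A$.
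\end{proof}

\section{Proofs for Deep Linear and Nonlinear Neural Networks}\label{app:nets}
\subsection{Proofs of Corollaries~\ref{cor:linear} and~\ref{cor:sigmoid}}
\begin{proof}
For a linear network, $f$ is a polynomial in $\wm$ of degree at most $2l$, with coefficients quadratic in $\zm$. So Assumption~\ref{assum} holds. The polynomials of degree at most $2l$ form one definable family, which has finitely many types by Lemma~\ref{lem:cert}.

The output of a sigmoid network is real analytic in $(\wm,\xm)$. By compactness, it is holomorphic and bounded on one complex neighborhood of $\Omega$, uniformly over bounded $\xm$. There $|f|\le C(1+\|\ym\|^2)$, which gives Assumption~\ref{assum}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:infinite}}
\begin{proof}
We work in the field of quotients of real analytic functions of $\xm$. Two analytic functions that agree in $L^2(\D)$ are identical, because the support of $\xm$ has interior points.

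We use the following observation. If $u$ is a nonconstant analytic function and $c_1,c_2,\dots$ are linearly independent over $\mathbb Q$, then the functions $e^{c_iu}$ are algebraically independent over $\R$. Indeed, distinct real exponentials are linearly independent on any interval. So for any subfield of finite transcendence degree, there are arbitrarily small $c>0$ such that $\sigma(cu)$ is transcendental over it.

\textbf{Step 1. Almost every teacher is non-degenerate.} Let $\Phi_\theta$ be the output of the teacher architecture. When the teacher is $\theta$, the Hessian at $\theta$ is the Gram matrix of the partial derivatives of $\Phi_\theta$ in $L^2(\D)$. Its determinant is analytic in $\theta$, so one non-degenerate example suffices (compare~\cite{Fuk96,GT}).

By the observation, we can choose the rows successively, each a nonzero multiple of $(1,\dots,1)$, so that all activations are algebraically independent over $\R(\xm)$. Suppose that a variation of the weights leaves the output unchanged to first order. Then $\delta\bm u^{(l)}=0$. For $j\ge2$, with $v_k=v_k^{(j-1)}$,
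\[
\delta u^{(j)}_i=\sum_k\Big(\delta W^{(j)}_{ik}v_k+W^{(j)}_{ik}v_k(1-v_k)\,\delta u_k^{(j-1)}\Big).
\]
This is a polynomial in the $v_k$ over the field generated by $\xm$ and the earlier layers. If it vanishes, comparing coefficients gives $\delta\bm u^{(j-1)}=0$ and $\delta\bm W^{(j)}=0$. Descending to $\delta\bm u^{(1)}=\delta\bm W^{(1)}\xm$ shows that the variation is zero.

\textbf{Step 2. Rescaling.} Fix a non-degenerate teacher $\theta^*$. Write the weights of the wider network as $(\theta,\bm a,\bm b)$, where $\bm a\in\R^{d_2}$ and $\bm b\in\R^{d_0}$ are the outgoing and incoming weights of the extra neuron. Let $\bm M(\xm)$ be the Jacobian of the teacher's output with respect to $\bm u^{(2)}$. For $\alpha\neq0$ we have $\bm M\alpha\ne0$, since $v_1^{(1)}\bm M\alpha$ is a directional derivative of $\Phi_\theta$. Put
\[
h(\eta,\alpha,\bm b)=\partial_\theta\Phi_{\theta^*}\eta+\sigma(\bm b\cdot\xm)\bm M\alpha\in L^2(\D).
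\]
Let $\dot g(\eta,\alpha,\bm b)$ be the derivative of $g$ at $(\theta^*,\bm 0,\bm b)$ in the direction $(\eta,\alpha,\bm 0)$. We keep $\bm b$ so small that this point is interior to $\Omega$. The loss at this point does not depend on $\bm b$, so neither does $J$ or any $g\in\B$. By Taylor's formula, as $t\downarrow0$,
\begin{equation}\label{eq:resc}
t^{-2}\big[(J+tg)(\theta^*+t\eta,t\alpha,\bm b)-(J+tg)(\theta^*,\bm 0,\bm 0)\big]\longrightarrow\tfrac12\|h\|^2+\dot g .
\end{equation}
The convergence is in $C^2$ on compact sets, uniformly for bounded $g$.

For $\psi\in L^2(\D)$ a vector-valued function of $\xm$, let $g_\psi=\varsigma^{-2}\EE[(\bm\varepsilon\cdot\psi(\xm))\,\xi]\in\B$, where $\bm\varepsilon$ is the label noise. The corresponding directional derivative of the loss is $-\bm\varepsilon\cdot h$. Hence $\dot g_\psi=-\langle\psi,h\rangle$.

\textbf{Step 3. Creating $K$ minima.} Let $\mathbb F$ be the field generated over $\R$ by $\xm$ and the teacher's activations. Choose small $\bm b_1,\dots,\bm b_K$ such that the $s_i=\sigma(\bm b_i\cdot\xm)$ are algebraically independent over $\mathbb F$.

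Let $E_0$ be the range of $\partial_\theta\Phi_{\theta^*}$. Let $E_i$ be the span of the $\bm b$-derivatives of order at most two of the functions $\sigma(\bm b\cdot\xm)\bm M\alpha$ at $\bm b_i$, over all $\alpha$. Elements of $E_0$ have entries in $\mathbb F$. The entries of elements of $E_i$ are polynomials in $s_i$ over $\mathbb F$ without constant term. Therefore the sum $E_0+E_1+\dots+E_K$ is direct.

Choose points $p_i=(\eta_i,\alpha_i,\bm b_i)$ with $\alpha_i\ne0$ such that $\psi_i=h(p_i)$ is orthogonal to $E_0$ and has norm $i$. By directness there is a $\psi$ with $\langle\psi,\cdot\rangle=\langle\psi_i,\cdot\rangle$ on $E_0+E_i$ for every $i$. At $p_i$, the function $\frac12\|h\|^2-\langle\psi,h\rangle$ then agrees to second order with $\frac12\|h-\psi_i\|^2-i^2/2$.

The differential of $h$ at $p_i$ is
\[
\partial_\theta\Phi_{\theta^*}\delta\eta+s_i\bm M\delta\alpha+s_i(1-s_i)(\delta\bm b\cdot\xm)\bm M\alpha_i .
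\]
The coefficients of $s_i^2$, $s_i$ and $1$ show in turn that it is injective. So $p_i$ is a non-degenerate local minimum with value $-i^2/2$.

These $K$ minima persist, with distinct values, under small $C^2$ perturbations. By~\eqref{eq:resc}, $J+tg$ has $K$ such minima for all small $t$ and all $g$ in a neighborhood of $g_\psi$. This neighborhood has positive $\gamma$-measure. Finally, each type has only finitely many isolated stationary points, since they are vertices of a diagram. Hence $\mu$ has infinite support.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\begin{proof}
Put $\sigma_0=\sigma-\frac12$ and $y=\frac12+m(\xm)$. Use the coordinates $\xm=s(\cos\phi,\sin\phi)$ and $\wm=e^\rho(\cos\theta,\sin\theta)$. For bounded $m$, the risk is smooth and has the form
\[
J=J_0(\rho)-P(\rho,\theta),\qquad P=\EE[m(\xm)\sigma_0(\wm\cdot\xm)],
\]
where $J_0$ depends on $m$ only through an additive constant.

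\textbf{Step 1. Angular Fourier coefficients.} Let $\pi_j=(2j+1)\pi$. The partial fraction expansion of tanh gives $\sigma_0(u)=\sum_{j\ge0}2u/(u^2+\pi_j^2)$. Expanding each term in a geometric Fourier series yields
\[
\sigma_0(s\cos\phi)=\sum_{k\ge1\text{ odd}}(-1)^{\frac{k-1}2}c_k(s)\cos k\phi,\qquad
c_k(s)=4\sum_{j\ge0}\frac{e^{-k\arsinh(\pi_j/s)}}{\sqrt{s^2+\pi_j^2}}>0 .
\]
Let $k$ be large and $k^{1/3}\le s\le4k^{1/3}$. For $j\ge1$ we have $\arsinh(\pi_j/s)\ge2\arsinh(\pi/s)$. So the terms with $j\geq1$, divided by the term with $j=0$, sum to at most
\[
\sum_{j\ge1}(1+\pi_j/s)^{-k/2}\le e^{-ck^{2/3}} .
\]
For $i\le2$, applying $(s\partial_s)^i$ to any term multiplies it by $O(k^i)$. Differentiating the term with $j=0$ therefore gives, uniformly in this range,
\begin{equation}\label{eq:ck}
c_k(s)\ge e^{-Ck^{2/3}},\qquad (s\partial_s)^ic_k(s)=(1+o(1))\,(\pi k/s)^i\,c_k(s)\quad(i=0,1,2).
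\end{equation}

\textbf{Step 2. Prescribing $P$ to second order on a circle.} Take $m=\sum_{k\text{ odd}}m_k(s)e^{\mathrm{i}k\phi}$ with $m_{-k}=\overline{m_k}$. For $k>0$, the $k$-th Fourier coefficient of $\partial_\rho^iP(0,\cdot)$ is
\begin{equation}\label{eq:mom}
\tfrac12(-1)^{\frac{k-1}2}\int_0^\infty m_k(s)\,(s\partial_s)^ic_k(s)\,se^{-s^2/2}\,ds .
\end{equation}
We claim that these three numbers can be given any values $b\in\C^3$, with $\|m_k\|_\infty\le e^{C'k^{2/3}}\|b\|$.

For large $k$, let $m_k$ be constant on each interval $[qk^{1/3},qk^{1/3}+1]$, $q=1,2,3$, and zero elsewhere. By~\eqref{eq:ck}, the resulting $3\times3$ system has entries $(1+o(1))(\pi k^{2/3})^iq^{-i}\nu_q$, where $|\nu_q|\ge e^{-C''k^{2/3}}$. After scaling its rows and columns, it converges to an invertible Vandermonde matrix. This gives the claim for large $k$.

For each remaining $k$, it suffices that the three functions $(s\partial_s)^ic_k$ are linearly independent. As a Fourier coefficient of $\sigma_0(s\cos\phi)$, the function $c_k$ is bounded, analytic on $\R$ and zero at $0$. A linear relation would force all but at most two of its Taylor coefficients to vanish. It would then be a bounded polynomial, hence zero, contrary to $c_k>0$. The claim follows.

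Let $\mathcal A$ be the Banach space of real $2\pi$-periodic functions $b$ with $\sum_ke^{|k|^{3/4}}|\hat b_k|<\infty$. Take any three functions in $\mathcal A$ that change sign under $\theta\mapsto\theta+\pi$. By the claim, they equal $P$, $\partial_\rho P$ and $\partial^2_\rho P$ at $\rho=0$ for some real $m$ with $\sum_k\|m_k\|_\infty<\infty$.

\textbf{Step 3. Infinitely many wells.} The space $\mathcal A$ contains nonnegative bumps with arbitrarily small support. Indeed, the infinite convolution of uniform densities of lengths $\delta j^{-5/4}$, $j\ge1$, has Fourier transform $O(e^{-c|k|^{4/5}})$. Convolving a bump with an indicator gives $\chi\in\mathcal A$ that equals $1$ on $[0,1]$ and is supported in $(-1,2)$.

Choose disjoint closed intervals $I_j\subset(0,1)$, nonzero bumps $\chi_j\ge0$ supported in their interiors, and $\epsilon_j>0$ so small that $b=\sum_j\epsilon_j\chi_j$ converges in $\mathcal A$. On $[-1,2]$, prescribe
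\[
P(0,\cdot)=b,\qquad \partial_\rho P(0,\cdot)=J_0'(0)\chi,\qquad \partial_\rho^2P(0,\cdot)=(J_0''(0)-1)\chi .
\]
This is possible by Step 2: as $3<\pi$, we may subtract from each function its translate by $\pi$.

For $\theta\in[0,1]$ we now have $\partial_\rho J=0$ and $\partial_\rho^2J=1$ at $\rho=0$. So for some $\delta\in(0,\log2)$,
\[
J(\rho,\theta)\ge J_0(0)-b(\theta)+\rho^2/4\qquad(|\rho|\le\delta),
\]
with equality at $\rho=0$. On each rectangle $R_j=[-\delta,\delta]\times I_j$, the minimum of $J$ is thus strictly smaller than its minimum on $\partial R_j$.

The loss is bounded and continuous in $\wm$, so $\Jn\to J$ uniformly on $\Omega$ almost surely. For every $K$ and all large $n$, the same strict inequality therefore holds for $\Jn$ on $R_1,\dots,R_K$. A minimizer of $\Jn$ on $R_j$ is then a stationary point. An analytic function is constant on each connected component of its stationary set in $\Omega$, so the component of this minimizer does not meet $\partial R_j$. Hence there are at least $K$ components. Each type has finitely many components, so the probability of each type tends to zero.
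\end{proof}

\end{document}
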